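# Bounded Time or Linear Time: What Dynamic Compensation Can Achieve in Large Games

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider repeated play of an arbitrary $n$-player game whose utilities are perturbed by private, independent, Gaussian pairwise terms. Players observe actions and may process them through any mechanism, with unlimited memory and computation. Order $n$ rounds suffice to disclose the utilities to any fixed accuracy. We show that all shorter time scales collapse. Any average deviation gain that can be reached in $cn$ rounds, even with exponentially small probability, can nearly be reached in a number of rounds that does not depend on $n$. For smoothed pairwise games whose equilibrium is a Lipschitz function of the payoffs, we determine when equilibrium can be approached in bounded time: a mean-square static gain of the unperturbed game must not exceed one. Above this threshold every uncoupled mechanism needs order $n$ rounds. In the completely random smoothed game, standard fictitious play converges all the way to the threshold. There, no dynamic compensator can enlarge the region of fast convergence.**

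## I. Overview

This paper asks how far dynamic processing of observed actions can take players who do not know each other's utilities.

Hart and Mas-Colell [14] showed that uncoupled dynamics without auxiliary states cannot always lead to Nash equilibrium. Shamma and Arslan [18] overcame this obstacle by adding derivative action to fictitious play (FP) and to gradient play. They left open which games can be made to converge by dynamic compensation of any kind. They also asked whether a suitable compensator can be found without sharing the utility matrices.

For a fixed game and unlimited time, the answers are largely positive. Higher-order uncoupled dynamics can locally stabilize any regular completely mixed equilibrium [22], and randomized search finds equilibria globally [7], [10]. Indeed, patient players could spell out their utilities through their actions. We therefore ask whether players can converge *in less time than it would take to share their utilities*.

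The setting is as follows. There is an arbitrary nominal game with $n$ players. Each utility contains, in addition, a private random term of the pairwise form used in [18, Sec. V]. Sharing these terms takes order $n$ rounds. There are three main results.

1. *Collapse (Theorem 4.1).* For every nominal game, a bounded number of rounds is as good as $cn$ rounds, up to an arbitrarily small loss of accuracy.
2. *Threshold (Theorem 5.1).* For well-posed pairwise nominal games, an explicit static gain condition separates bounded time from linear time.
3. *Optimality of FP (Theorem 6.1).* For the smoothed game with no nominal part, either standard FP converges in bounded time or every uncoupled rule needs linear time.

All three rest on a representation (Theorem 3.1). Whatever the players do for $o(n)$ rounds, their strategy profile is close to a sum of orthogonal increments, and their random payoffs are close to a Gaussian random walk that those increments cannot anticipate.

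Two lines of earlier work are closest. The first views uncoupled rules as communication protocols [13] and proves lower bounds for specially constructed games [1], [12]. The second studies particular learning rules in random games by methods of statistical physics [5], [8], [9]. It finds transitions to chaos of the kind described in [19], and [9] argues that such games are unlearnable. With no nominal game, our threshold has the form of the chaos criterion in that literature. The contribution here is to prove that the criterion binds *every* uncoupled rule. We know of no earlier counterpart to the collapse theorem.

Several tools are borrowed. Gaussian conditioning is from [2], [3], and the convexity argument in Section V follows Bolthausen [3]. Building a solution from orthogonal increments is the method of Subag [20] and Montanari [17]; we show that every fast protocol approximately has this form. The removal of heavy directions in Section III resembles the clean-up step of [11], and the conversion to fair bits is in the spirit of [16].

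The results concern the average deviation gain over players. The fast rules of Sections IV and V use the nominal game and signal through actions. The fast rule of Section VI does neither.

Section II sets up the model. Section III proves the representation, and Sections IV–VI prove the three main results. Section VII has concluding remarks.

**Notation**

— $\Delta$ is the simplex in $\mathbb R^m$, where $m\ge2$ is fixed, and $d=nm$. A vector $x\in\mathbb R^d$ has blocks $x_i\in\mathbb R^m$.

— $|\cdot|$ is the Euclidean or operator norm, and $|\cdot|_F$ is the Frobenius norm.

— On $\mathbb R^d$ we put $\langle x,y\rangle=x^Ty/n$, $\|x\|^2=\langle x,x\rangle$ and $\|x\|_1=\frac1n\sum_i|x_i|$. Thus $\|x\|_1\le\|x\|$, and $1/m\le\|p\|^2\le1$ on $\Delta^n$.

— $\mathcal H$ is entropy, $\mathrm{KL}$ is relative entropy, and $\sigma$ is the soft-max function, applied blockwise on $\mathbb R^d$.

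— For random quantities, $o(1)$ means convergence to zero in probability as $n\to\infty$.

## II. Setup

### A. Static Game

Player $i$ selects $p_i\in\Delta$ and receives
$$\mathcal U_i(p)=p_i^T\Big(\pi_i(p_{-i})+\sum_{j\ne i}M_{ij}p_j\Big)+\tau\mathcal H(p_i),\qquad \tau\ge0 .$$
Here $\pi_i(p_{-i})\in\mathbb R^m$ is the payoff vector of an arbitrary finite game, the *nominal game*. All entries of the $m\times m$ matrices $M_{ij}$ are independent $N(0,1/n)$. Other perturbation strengths are obtained by rescaling $\pi$ and $\tau$. Let $M$ be the block matrix $(M_{ij})$, with $M_{ii}=0$.

For $h\in\mathbb R^d$, define
$$R(p,h)=\frac1n\sum_i\max_{s\in\Delta}\Big[(s-p_i)^T\big(\pi_i(p_{-i})+h_i\big)+\tau\mathcal H(s)-\tau\mathcal H(p_i)\Big].$$
This is the average deviation gain in the nominal game when $h$ is added to the payoffs. Clearly
$$|R(p,h)-R(p,h')|\le2\|h-h'\|_1 .\tag{1}$$
Put $\mathrm{Gap}(p)=R(p,Mp)$. It vanishes exactly at the Nash equilibria for the utilities $\mathcal U_i$.

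### B. Uncoupled Rules

In round $t$, player $i$ draws an action from a strategy $p_i(t)$, and all actions are observed. An *uncoupled rule* lets $p_i(t)$ be any measurable function of the past actions, the matrices $(M_{ij})_j$, and independent private randomness. The rule may depend on $n$, $\tau$ and the nominal game. A public random seed may also be allowed, since in each probability bound below it can be fixed at its best value.

This class contains the discrete-time versions of FP and gradient play, with derivative action or with any other linear, nonlinear or adaptive compensator.

### C. Gaussian Preliminaries

Fill the diagonal blocks of $M$ with independent $N(0,1/n)$ entries, drawn privately by the corresponding players, and call the result $G$. For large $n$, with probability at least $1-e^{-n}$,
$$|G|\le\Gamma:=2\sqrt m+2,\qquad \sup_{p\in\Delta^n}\|(G-M)p\|\le n^{-1/4}.\tag{2}$$
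The first bound is standard [6]. The second holds because $\|(G-M)p\|^2$ is at most $n^{-2}$ times a chi-square variable with $nm^2$ degrees of freedom.

We use Talagrand's inequality [21] in the following form. If a real variable $\xi$ has a law $\mu$ with a density, and $\xi'$ is its image under the nondecreasing map that takes $\mu$ to $N(0,s)$, then
$$E(\xi-\xi')^2\le2s\,\mathrm{KL}\big(\mu\,\|\,N(0,s)\big).\tag{3}$$
We call $\xi'$ the *Gaussian rearrangement* of $\xi$. We also use the Gaussian Poincaré inequality [4]: a function of a standard Gaussian vector that is $L$-Lipschitz for $\|\cdot\|$ has variance at most $L^2/n$.

**Lemma 2.1:** *Let $x^1,\dots,x^K$ satisfy $\|x^k\|\le1$, where each $x^k$ is a function of $Gx^1,\dots,Gx^{k-1}$ and of a seed independent of $G$.*

1) *If the $x^k$ are orthonormal for $\langle\cdot,\cdot\rangle$, then the $Gx^k$ are independent $N(0,I_d)$ vectors, independent of the seed.*

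2) *Let $f(h,h')$ be $L$-Lipschitz for $\|\cdot\|$ in each argument, and put $\bar f(x,x')=Ef(Gx,Gx')$ for deterministic $x,x'$. For fixed $K$ and $L$, uniformly over all other data,*
$$\max_{j,k}\big|f(Gx^j,Gx^k)-\bar f(x^j,x^k)\big|=o(1).$$

*Proof:* Given the seed and the earlier products, the restriction of $G$ to the orthogonal complement of $x^1,\dots,x^{k-1}$ keeps its original law. This gives 1).

For 2), apply Gram–Schmidt and 1). Each $Gx^k$ is a combination of $K$ independent standard Gaussian vectors, with coefficients in the unit ball of $\mathbb R^K$. For fixed coefficients the claim follows from the Poincaré inequality. The $K$ vectors have bounded $\|\cdot\|$-norms with probability tending to one, so a finite net makes the claim uniform in the coefficients. ∎

## III. A Representation of Uncoupled Rules

### A. Gaussian Schemes

A *Gaussian scheme with $K$ steps* is a random sequence $(s;B_1,y_1,\dots,B_K,y_K)$, where $B_a,y_a\in\mathbb R^d$, $s=(s_1,\dots,s_K)$ and $v:=s_K\in(0,1]$, with the following properties.

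- **(G1)** $\langle y_a,y_b\rangle=s_a\ge av/K$ whenever $a\le b$.
- **(G2)** Given $s$ and $(B_b,y_b)_{b<a}$, the increment $B_a-B_{a-1}$ has law $N(0,\frac vK I_d)$, where $B_0=0$.

**Theorem 3.1:** *For every $\eta>0$ there are $\delta>0$ and $n_0$, depending only on $m$ and $\eta$, with the following property. Take $n\ge n_0$, any uncoupled rule, a round $t\le\delta n$, an event $\mathcal E$ of probability at least $e^{-\delta n}$, and any $K$. Conditionally on $\mathcal E$, and after adjoining independent randomness, there is a Gaussian scheme with $K$ steps such that*
$$\|p(t)-y_K\|+\|Mp(t)-B_K\|_1\le\eta$$
*with conditional probability at least $1-\eta$.*

It suffices to show that the conclusion eventually holds along every sequence of instances with $n\to\infty$ and $\delta\to0$. Fix such a sequence and a small constant $\eta_1>0$. Write $\mathsf P$ for the original probability and $\mathsf Q=\mathsf P(\cdot\mid\mathcal E)$. Then $\log(1/\mathsf P(\mathcal E))=o(n)$, and (2) holds with $\mathsf Q$-probability tending to one. Let $g_i\in\mathbb R^{m\times d}$ be the $i$th block row of $\sqrt n\,G$.

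### B. Protocols with Fair Bits

In a *protocol*, the players write bits $b_1,\dots,b_N$ one at a time. Put $b^k=(b_1,\dots,b_k)$ and $b=b^N$. The writer of $b_k$ is determined by $b^{k-1}$, and $b_k$ is a function of $b^{k-1}$ and the writer's private data. Hence
$$\mathsf P(b^k\mid g_1,\dots,g_n)=\prod_if_i(b^k,g_i),\tag{4}$$
where $f_i$ is the probability that player $i$ would produce its own bits of $b^k$. So under $\mathsf P$, given $b^k$, the $g_i$ are independent and have densities. The conditional law of $g_i$ does not change when another player writes.

**Lemma 3.1:** *There is a protocol in which each player writes exactly $\ell=o(n)$ bits, and the bits are independent and fair under $\mathsf Q$. It determines a profile $X=X(b)\in\Delta^n$ that takes at most $e^{\kappa n}$ values, with $\kappa=\kappa(m,\eta_1)$, and satisfies $\mathsf Q(\|X-p(t)\|\le\eta_1)\to1$.*

*Proof:* The players write their actions before round $t$ in binary. Each then writes a point $X_i$ within $\eta_1$ of $p_i(t)$, taken from a fixed finite net of $\Delta$. After padding, each player writes $\ell_0$ bits, where $\sqrt n\le\ell_0=o(n)$.

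Replace each of these bits by a string of digits, as follows. Given the digits so far, let $\beta\ge1/2$ be the $\mathsf Q$-probability of the more likely value of the current bit. If the bit has that value, its writer uses a fresh private coin to send 1 with probability $1/(2\beta)$. In all other cases it sends 0. The digit is fair under $\mathsf Q$. A digit 1 reveals the bit, and after a digit 0 the step is repeated with updated probabilities.

Abort if a player needs more than $\ell=4\ell_0$ digits, or if the history has $\mathsf Q$-probability zero. In that case give $X$ a default value. By Hoeffding's inequality, an abort has $\mathsf Q$-probability at most $ne^{-\ell_0/2}\to0$. Finally, pad with fair coins so that everyone writes exactly $\ell$ digits. ∎

### C. A Shadow Matrix

The next lemma is the main step. It replaces $G$ by a matrix that is exposed one column at a time and that acts on $X$ almost as $G$ does.

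**Lemma 3.2:** *There are an integer $J=o(n)$, a random Euclidean orthonormal basis $u_1,\dots,u_d$, and random vectors $Z_1,\dots,Z_d\in\mathbb R^d$ with the following properties, where $Z=n^{-1/2}\sum_jZ_ju_j^T$.*

1) *Under $\mathsf P$, $Z_j$ is $N(0,I_d)$ and independent of $(u_1,\dots,u_j,Z_1,\dots,Z_{j-1})$.*

2) *Under $\mathsf Q$, the $\|\cdot\|$-distance from $X$ to $\mathrm{span}(u_1,\dots,u_J)$ is $o(1)$, and $\|(G-Z)X\|_1=o(1)$.*

*Proof:* Put $x=X/\sqrt n$, so that $|x|\le1$ and $(GX)_i=g_ix$. Put $\lambda=(n\ell)^{-1/2}$, so that $\lambda\ell\to0$ and $\lambda n\to\infty$.

*Step 1: The basis.* Let $S_k=E_{\mathsf Q}[xx^T\mid b^k]$, with $S_k=0$ on $\mathsf Q$-null histories. Since the bits are fair, $S_k\preceq2S_{k-1}$.

Start from $U_{-1}=\{0\}$. For $k=0,\dots,N$, compress $S_k$ to $U_{k-1}^\perp$, and obtain $U_k$ by adding to $U_{k-1}$ orthonormal eigenvectors for all eigenvalues above $\lambda$. Finally complete the basis, so that $U_{N+1}=\mathbb R^d$, and put $b^{N+1}=b$. List the vectors $u_j$ in the order of their addition. The orthogonal projection $\Pi_k$ onto $U_k$ is a function of $b^k$, and
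$$(I-\Pi_k)S_k(I-\Pi_k)\preceq\lambda I\qquad(k\le N).\tag{5}$$

A vector $u$ added at stage $k\le N$ satisfies $E_{\mathsf Q}[(u^Tx)^2\mid b^k]>\lambda$. Summing over these vectors gives $\lambda E_{\mathsf Q}\dim U_N\le1$. Take $J=\lceil\sqrt{n/\lambda}\,\rceil=o(n)$. By Markov's inequality, $\mathsf Q(\dim U_N>J)\to0$. Since $S_N=xx^T$, (5) gives $|(I-\Pi_N)x|^2\le\lambda$. This proves the first half of 2).

*Step 2: The columns.* At stage $k=0,\dots,N+1$, first expose $b_k$, if there is such a bit. Then, for each new vector $u_j$ in turn, expose the $d$ coordinates of $\sqrt n\,Gu_j$ one at a time. Define each coordinate of $Z_j$ as the standard Gaussian rearrangement of the exposed coordinate, under its $\mathsf P$-conditional law given everything exposed earlier. This gives 1).

By (4), the conditional law used for a coordinate of $g_iu_j$ depends only on $b^k$ and on player $i$'s own earlier coordinates. Thus the $i$th block row $z_i$ of $\sqrt n\,Z$ is a function of $(b,g_i)$. It remains to bound $W_ix$, where $W_i=g_i-z_i$.

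*Step 3: One player in an arbitrary environment.* Fix $i$. An *environment* generates the other players' bits with arbitrary probabilities that depend on the preceding bits, using only values that are possible under $\mathsf P$. Let $\mathsf P'$ be the law of $(b,g_i)$ when player $i$ follows the protocol against an environment, and write $E'$ for its expectation. The conditional density of $g_i$ given $b^k$, relative to the Gaussian law, is still proportional to $f_i(b^k,\cdot)$. So the rearrangements of Step 2 for player $i$ remain Gaussian rearrangements under $\mathsf P'$.

Compare $\mathsf P'$ with the law under which player $i$ writes fair coins against the same environment. Under that law, the exposed coordinates of $g_i$ are independent standard Gaussians, independent of the bits. The density of $\mathsf P'$ with respect to it is at most $2^\ell$. The chain rule for relative entropy, in the order of exposure, and (3) give
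$$E'|W_i|_F^2\le2\ell\log2\le2\ell .\tag{6}$$

Let $\mathcal F_k$ be generated by $b^k$ and $g_i\Pi_k$. Each coordinate of $Z_j$ is centered and is generated after $u_j$ is known. Therefore
$$E'[W_i\mid\mathcal F_k]=E'[g_i\mid\mathcal F_k]-z_i\Pi_k .$$
The right side is the same function of $(b^k,g_i)$ for every environment. It is zero at $k=0$ and equals $W_i$ at $k=N+1$. Let $w_k$ be its $k$th increment. Since $W_i\Pi_{k-1}$ is $\mathcal F_{k-1}$-measurable, $w_k\Pi_{k-1}=0$.

Put $k'=k$ if bit $k$ is written by another player, and $k'=k-1$ otherwise, including when $k=N+1$. Another player's bit does not change the conditional law of $g_i$, so $E'[w_k\mid\mathcal F_{k-1},b^{k'}]=0$. The matrix
$$C_k=E'[w_k^Tw_k\mid b^{k'}]$$
does not depend on the environment, and it vanishes on $U_{k-1}$. Define
$$T_i=\sum_k\mathrm{tr}\,C_k,\qquad V_i(\xi)=\sum_k\xi^TC_k\xi .$$

Fix $\xi\in\mathbb R^d$ and $\rho\in(0,1/3)$. By (6), $E'T_i\le2\ell$. Stop the martingale $\sum_kw_k\xi$ just before the partial sums of $V_i(\xi)$ exceed $\rho^3$. The stopped sum has second moment at most $\rho^3$. Hence the event
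$$\mathcal B_i(\xi)=\{T_i>\ell/\rho\}\cup\{|W_i\xi|>\rho,\ V_i(\xi)\le\rho^3\}$$
satisfies
$$\mathsf P'(\mathcal B_i(\xi))\le3\rho\quad\text{in every environment.}\tag{7}$$

*Step 4: Return to $\mathsf Q$.* For each possible value $\xi$ of $x$, let $\mathsf Q_\xi=\mathsf Q(\cdot\mid x=\xi)$. Choose the environment that generates the other players' bits with their $\mathsf Q_\xi$-conditional probabilities. On $\mathsf Q_\xi$-null histories it uses those of $\mathsf P$. Let $I_i(\xi)$ be the relative entropy of the $\mathsf Q_\xi$-law of $(b,g_i)$ with respect to the resulting $\mathsf P'$.

By the chain rule, $I_i(\xi)$ is the sum of two parts. The first consists of the terms of $\mathrm{KL}(\mathsf Q_\xi\|\mathsf P)$ that come from player $i$'s bits. The second is the conditional relative entropy of $g_i$ given $b$. By (4), and superadditivity of relative entropy with respect to a product measure,
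$$\sum_iI_i(\xi)\le\mathrm{KL}(\mathsf Q_\xi\|\mathsf P)\le\log\frac1{\mathsf P(\mathcal E)\,\mathsf Q(x=\xi)} .$$
The $\mathsf Q$-average of the right side is at most $\kappa n+o(n)$. For any two laws and any event, $\mu(\mathcal B)\log(1/\nu(\mathcal B))\le\mathrm{KL}(\mu\|\nu)+\log2$. With (7) this yields, for large $n$,
$$\frac1n\sum_i\mathsf Q(\mathcal B_i(x))\le\frac{\kappa+1}{\log(1/(3\rho))}.\tag{8}$$

Next, (5) and $S_{k'}\preceq2S_{k-1}$ give
$$E_{\mathsf Q}[x^TC_kx\mid b^{k'}]=\mathrm{tr}(C_kS_{k'})\le2\lambda\,\mathrm{tr}\,C_k .$$
Sum over those $k$ for which the partial sum of $T_i$ through $k$ is at most $\ell/\rho$. This condition is determined by $b^{k'}$. Markov's inequality then gives
$$\mathsf Q\big(T_i\le\ell/\rho,\ V_i(x)>\rho^3\big)\le2\lambda\ell/\rho^4\to0 .\tag{9}$$

Let $\phi$ be the fraction of players with $|W_ix|>\rho$. By (8) and (9), $\limsup E_{\mathsf Q}\phi\le(\kappa+1)/\log(1/(3\rho))$. By 1), under $\mathsf P$ the norm $|Z|$ has the same law as $|G|$, so both are at most $\Gamma$ with $\mathsf Q$-probability tending to one. On that event, Cauchy–Schwarz gives
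$$\|(G-Z)X\|_1\le\rho+2\Gamma\sqrt\phi .$$
Since $\rho$ is arbitrary, 2) follows. ∎

### D. Proof of Theorem 3.1

Choose an $\eta_1$-net $\Theta$ of the unit ball of $\mathbb R^J$ that avoids the origin and has $e^{o(n)}$ points. Let $\hat\theta\in\Theta$ be a point nearest to $(u_j^TX/\sqrt n)_{j\le J}$. Lemmas 3.1 and 3.2, together with (2) and the bound on $|Z|$, give
$$\Big\|p(t)-\sqrt n\sum_{j\le J}\hat\theta_ju_j\Big\|+\Big\|Mp(t)-\sum_{j\le J}\hat\theta_jZ_j\Big\|_1\le C\eta_1+o(1)\tag{10}$$
under $\mathsf Q$, where $C$ depends only on $m$.

First fix a deterministic $\theta\in\Theta$ and work under $\mathsf P$. Put $v_j=\sum_{l\le j}\theta_l^2$, $v=v_J$ and $t_a=av/K$. Set $Y(v_j)=\sum_{l\le j}\theta_lZ_l$ and interpolate by independent Brownian bridges. Then $Y$ is a standard Brownian motion on $[0,v]$. Let $j(a)$ be the largest $j\le J$ with $v_{j-1}<t_a$, and define
$$y_a=\sqrt n\sum_{j\le j(a)}\theta_ju_j,\qquad s_a=v_{j(a)},\qquad \zeta_a=Y(t_a)-Y(t_{a-1}).$$
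Property (G1) holds by construction. By Lemma 3.2, the increments of $Y$ after time $v_{j(a)-1}$ are independent of $u_1,\dots,u_{j(a)}$ together with the earlier path. Therefore $\zeta_{a+1}$ has law $N(0,\frac vKI_d)$ given $(\zeta_b,y_b)_{b\le a}$.

Now work under $\mathsf Q^\theta=\mathsf Q(\cdot\mid\hat\theta=\theta)$. Rearrange each coordinate of $\zeta_a$ to $N(0,v/K)$, using its conditional law given the earlier coordinates and $(\zeta_b,y_b)_{b<a}$. Call the result $\zeta_a'$, and put $B_a=\zeta_1'+\dots+\zeta_a'$. Then (G2) holds. Cauchy–Schwarz, (3) and the chain rule give
$$E_{\mathsf Q^\theta}|B_K-Y(v)|^2\le K\sum_aE_{\mathsf Q^\theta}|\zeta_a-\zeta_a'|^2\le2v\,\mathrm{KL}(\mathsf Q^\theta\|\mathsf P).$$

Use this construction with $\theta=\hat\theta$. The average of the relative entropy over $\hat\theta$ is at most $\log|\Theta|+\log(1/\mathsf P(\mathcal E))=o(n)$. Hence $\|B_K-Y(v)\|=o(1)$ under $\mathsf Q$, uniformly in $K$. The two sums in (10) are $y_K$ and $Y(v)$. Taking $\eta_1=\eta/(2C)$ completes the proof. ∎

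## IV. Collapse of Time Scales

### A. From Sublinear Time to Bounded Time

The next theorem makes no assumption on the nominal game.

**Theorem 4.1:** *For every $\varepsilon>0$ there are $c>0$, $T$ and $n_0$, depending only on $m$ and $\varepsilon$, such that the following holds for all $n\ge n_0$, all nominal games, and all $\tau,r\ge0$. If some uncoupled rule satisfies*
$$\mathsf P\Big(\min_{t\le cn}\mathrm{Gap}(p(t))\le r\Big)\ge e^{-cn},$$
*then some uncoupled rule satisfies*
$$\mathsf P\big(\mathrm{Gap}(p(t))\le r+\varepsilon\ \text{ for all }t\ge T\big)\ge1-\varepsilon .$$

The players will simulate a successful run in an imaginary game. They drive its random walk with their true payoff vectors, delayed by one step.

*Proof:* Take $\delta$ from Theorem 3.1 for a small $\eta$, and put $c=\delta/2$. For large $n$ there is a single round $t\le cn$ for which $\mathcal E=\{\mathrm{Gap}(p(t))\le r\}$ has probability at least $e^{-\delta n}$. Theorem 3.1 supplies a joint law for a Gaussian scheme and a pair $(\tilde p,\tilde h)$. Under this law $R(\tilde p,\tilde h)\le r$ almost surely, and with probability at least $1-\eta$,
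$$\|\tilde p-y_K\|+\|\tilde h-B_K\|_1\le\eta .$$

The new rule samples from this law using public seeds. It first draws $s$ and $B_1$. Put $y_0=0$, $s_0=0$, $t_a=av/K$ and $V(0)=0$. For $a=1,\dots,K$ it does the following.

1. Draw $y_a$ from its conditional law given $s$, $B_1,\dots,B_a$ and $y_1,\dots,y_{a-1}$.
2. If $s_a>s_{a-1}$, each player computes its block of $N_a=G(y_a-y_{a-1})/\sqrt{s_a-s_{a-1}}$, using the true matrix $G$. Through its actions it announces, for each coordinate, the cell of a fixed finite partition of $\mathbb R$ that contains it. Each coordinate is then redrawn publicly from the standard Gaussian law conditioned on its cell, giving $\hat N_a$. Set $V(s_a)=V(s_{a-1})+\sqrt{s_a-s_{a-1}}\,\hat N_a$, and interpolate by an independent Brownian bridge.
3. If $a<K$, set $B_{a+1}=B_a+V(t_a)-V(t_{a-1})$. This is possible because $s_a\ge t_a$.

Finally the rule draws $(\tilde p,\tilde h)$ from its conditional law given the scheme, and the players use $\tilde p$ from then on. The number of rounds depends only on $m$, $K$ and the partition.

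By (G1), the vectors $y_a-y_{a-1}$ are orthogonal. By Lemma 2.1, the $N_a$ are independent standard Gaussian vectors, independent of the seeds. So, given the seeds used to draw $s$, $B_1$, the $y_a$ and $(\tilde p,\tilde h)$, the path $V$ is a standard Brownian motion. The increments fed to $B$ therefore satisfy (G2), and the simulation has exactly the required law.

Since $B_K=B_1+V(t_{K-1})$, we have $E\|V(v)-B_K\|^2\le2m/K$. Also $E\|V(v)-Gy_K\|^2\le m\omega$, where $\omega$ is the mean square change of one coordinate when it is redrawn. Refining the partition makes $\omega$ arbitrarily small. By (1), on the event (2),
$$\mathrm{Gap}(\tilde p)\le r+2\Big(n^{-1/4}+\Gamma\|\tilde p-y_K\|+\|Gy_K-B_K\|+\|B_K-\tilde h\|_1\Big).$$
Choose $\eta$, $\omega$ and $1/K$ small in terms of $m$ and $\varepsilon$. Markov's inequality gives the result. ∎

### B. Linear Time Always Suffices

**Proposition 4.1:** *For every $\varepsilon>0$ there is $C=C(m,\varepsilon)$ such that, for every nominal game, some uncoupled rule reaches $\mathrm{Gap}\le\varepsilon$ within $Cn$ rounds with probability tending to one.*

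*Proof:* The players announce the cell of each entry of $\sqrt n\,G$ in a fixed finite partition of $\mathbb R$. Replace each entry by its conditional mean given its cell, obtaining $\hat G$ and $\hat M$. The entries of $\sqrt n(G-\hat G)$ are independent, identically distributed and centered. They have finite fourth moment, and their variance $\omega$ can be made arbitrarily small. By [23], $|G-\hat G|\to2\sqrt{m\omega}$ in probability. The players use an agreed exact equilibrium of the game with matrix $\hat M$. By (1), its gap is at most $2|M-\hat M|\le4|G-\hat G|$. ∎

Let $T_n(\varepsilon)$ be the first round at which some uncoupled rule has $\mathrm{Gap}\le\varepsilon$ with probability at least $1/2$. For $\varepsilon\le1/2$, large $n$ and every nominal game, the two results give the alternative
$$T_n(2\varepsilon)\le T\qquad\text{or}\qquad cn\le T_n(\varepsilon)\le Cn,$$
with constants that depend only on $m$ and $\varepsilon$.

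## V. The Threshold for Well-Posed Nominal Games

### A. Static Gain

Now let $\tau>0$, and let the nominal game be pairwise: $\pi(p)=Ap$, where $A$ has zero diagonal blocks. We call it *$L$-well-posed* if $|A|\le L$ and the equilibrium equation
$$p=\sigma\big((Ap+h)/\tau\big)$$
has, for each $h\in\mathbb R^d$, a unique solution $\Phi(h)$ that is $L$-Lipschitz in $h$.

Two families of examples have $L$ independent of $n$.

- Zero-sum pairwise games, $A^T=-A$, with $|A|$ bounded. Any two solutions satisfy $2\tau\|p-p'\|^2\le\langle h-h',p-p'\rangle$. This family includes $A=0$.
- Disjoint copies of the Jordan game [15]. The three responses compose to a decreasing scalar map, so its fixed point is unique and Lipschitz in $h$. Thus well-posedness does not require FP to converge in the nominal game.

Let $D(h)$ be block diagonal with blocks $(\mathrm{diag}(p_i)-p_ip_i^T)/\tau$, evaluated at $p=\Phi(h)$. We will see that $\nabla\Phi=(I-DA)^{-1}D$, the closed-loop static gain from payoffs to strategies. For $h\sim N(0,vI_d)$, define
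$$F(v)=E\|\Phi(h)\|^2,\qquad \chi(v)=\frac1nE\big|(I-DA)^{-1}D\big|_F^2,$$
and
$$\alpha=\min_{0\le v\le1}\max\{|F(v)-v|,\ \chi(v)-1\}.$$
Thus $\alpha=0$ exactly when
$$F(v)=v\quad\text{and}\quad\chi(v)\le1\quad\text{for some }v.\tag{11}$$

**Theorem 5.1:** *Fix $m$, $\tau>0$ and $L$. The following statements hold uniformly over $L$-well-posed nominal games with sufficiently many players.*

1) *For every $\varepsilon>0$ there are $\alpha_0>0$ and $T$ such that, if $\alpha\le\alpha_0$, some uncoupled rule has $\mathrm{Gap}(p(t))\le\varepsilon$ for all $t\ge T$ with probability at least $1-\varepsilon$.*

2) *For every $\alpha_0>0$ there are $\varepsilon,c>0$ such that, if $\alpha\ge\alpha_0$, every uncoupled rule satisfies*
$$\mathsf P\Big(\min_{t\le cn}\mathrm{Gap}(p(t))\le\varepsilon\Big)\le e^{-cn}.$$

Along a sequence of such games, every accuracy can therefore be reached in bounded time if and only if $\alpha\to0$.

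### B. Two Estimates

**Lemma 5.1:** *For all $p\in\Delta^n$ and $h\in\mathbb R^d$,*
$$\|p-\Phi(h)\|\le(1+L^2)\sqrt{R(p,h)/\tau}.$$

*Proof:* Put $p'=\sigma((Ap+h)/\tau)$. By Pinsker's inequality,
$$R(p,h)=\frac\tau n\sum_i\mathrm{KL}(p_i\|p_i')\ge\tau\|p-p'\|^2 .$$
Also $p'=\Phi(h+A(p-p'))$, so $\|p'-\Phi(h)\|\le L^2\|p-p'\|$. ∎

Let $h,h'$ be jointly Gaussian, each with law $N(0,vI_d)$, and with cross-covariance $\rho vI_d$. Put $\psi_v(\rho)=E\langle\Phi(h),\Phi(h')\rangle$.

**Lemma 5.2:** *The map $\Phi$ is continuously differentiable, with $\nabla\Phi=(I-DA)^{-1}D$. There is $C=C(m,\tau,L)$ such that, for $v,z\in[0,1]$,*
$$\psi_v(1-z)\le F(v)-v\chi(v)z+Cz^2,\tag{12}$$
$$\frac{\psi_v(1-z)}{F(v)}\ge1-z+\frac{z^2}m-\Big(\frac{v\chi(v)}{F(v)}-1\Big)_+ .\tag{13}$$

*Proof:* Wherever $\Phi$ is differentiable, $\nabla\Phi=D(I+A\nabla\Phi)$. It follows that $(I-DA)^{-1}=I+\nabla\Phi\,A$ and $(I-AD)^{-1}=I+A\nabla\Phi$. Both have norm at most $1+L^2$. At two such points,
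$$\nabla\Phi(h)-\nabla\Phi(h')=(I-DA)^{-1}(D-D')(I-AD')^{-1},$$
and $|D-D'|_F\le(3L/\tau)|h-h'|$. So $\nabla\Phi$ extends to a map that is Lipschitz in Frobenius norm, with a constant independent of $n$, and $\Phi$ is continuously differentiable.

Gaussian integration by parts gives
$$\psi_v'(\rho)=\frac vnE\,\mathrm{tr}\big(\nabla\Phi(h)^T\nabla\Phi(h')\big)=v\chi(v)-\frac v{2n}E|\nabla\Phi(h)-\nabla\Phi(h')|_F^2 .$$
Since $E|h-h'|^2=2dv(1-\rho)$, integration gives (12).

By the Hermite expansion, $\psi_v(\rho)/F(v)=\sum_ka_k\rho^k$ for a probability vector $(a_k)$. Its mean is $\mu=v\chi(v)/F(v)$, and $a_0=\|E\Phi(h)\|^2/F(v)\ge1/m$. Induction on $k$ gives $(1-z)^k\ge1-kz+(k-1)_+z^2$. Averaging yields
$$\frac{\psi_v(1-z)}{F(v)}\ge1-z+a_0z^2+(1-\mu)z(1-z),$$
which implies (13). ∎

### C. Proof of Theorem 5.1

*Part 1).* Let $v$ attain the minimum that defines $\alpha$. For small $\alpha_0$ we have $v\ge1/(2m)$. Start from the uniform profile $p^0$ and iterate
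$$x^k=\sqrt v\,p^k/\|p^k\|,\qquad p^{k+1}=\Phi(\hat h^k).\tag{14}$$
Here $\hat h^k$ is $Gx^k$ with its coordinates clipped and rounded to a fixed finite grid. The players announce it in a bounded number of rounds. Apply Lemma 2.1 to the distance from a cube. It shows that, for any $\eta'>0$, a suitable grid gives $\|\hat h^k-Gx^k\|\le\eta'+o(1)$.

Put $z_k=1-\langle x^k,x^{k+1}\rangle/v$, which lies in $[0,1]$. Lemma 2.1, applied to $\langle\Phi(h),\Phi(h')\rangle$, gives
$$\|p^{k+1}\|^2=F(v)+O(\eta')+o(1),\qquad \langle p^{k+1},p^{k+2}\rangle=\psi_v(1-z_k)+O(\eta')+o(1).$$
By (13),
$$z_{k+1}\le z_k-z_k^2/m+O(\alpha_0+\eta')+o(1).\tag{15}$$

Given $\eta>0$, choose $\alpha_0$ and $\eta'$ so small that the $O(\cdot)$ term is below $\eta^2/(4m)$. With probability tending to one, some $k\le\lceil2m/\eta^2\rceil$ has $z_k\le\eta$. All players recognize the first such $k$, and they use $p^{k+1}$ from then on. We have $\|x^{k+1}-x^k\|\le\sqrt{2\eta}$ and $\|p^{k+1}-x^{k+1}\|=O(\alpha_0+\eta')+o(1)$. Since $R(p^{k+1},\hat h^k)=0$, (1) and (2) give
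$$\mathrm{Gap}(p^{k+1})=O(\sqrt\eta+\alpha_0+\eta')+o(1).$$
This is below $\varepsilon$ for small enough parameters.

*Part 2).* Choose $K\ge2$ large, and then $\varepsilon$ and $\eta$ small, as specified below. Take $c=\delta/2$, with $\delta$ from Theorem 3.1. Suppose that some rule violates the bound. As in the proof of Theorem 4.1, there are a Gaussian scheme and a profile $\tilde p$ such that, with probability at least $1-\eta$,
$$\|\tilde p-y_K\|\le\eta,\qquad R(\tilde p,B_K)\le\varepsilon+2\eta .$$
On this event Lemma 5.1 gives
$$\|y_K-\Phi(B_K)\|\le\omega:=\eta+(1+L^2)\sqrt{(\varepsilon+2\eta)/\tau}.\tag{16}$$

Let $\bar\Phi$ be the conditional mean of $\Phi(B_K)$ given $s$ and the first $K-1$ steps. For fixed $v$, it is an $L$-Lipschitz function of $B_{K-1}$. By (G2) and the Poincaré inequality,
$$\|\Phi(B_K)\|^2=F(v)+o(1),\qquad\|\bar\Phi\|^2=\psi_v(1-1/K)+o(1),$$
$$\langle y_{K-1},\Phi(B_K)-\bar\Phi\rangle=o(1).$$
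The first relation and (16) give $|F(v)-v|\le2\omega+o(1)$. In particular $v\ge1/(2m)$ when $\omega$ is small. The other two relations and (G1) give
$$s_{K-1}=\langle y_{K-1},y_K\rangle\le\langle y_{K-1},\bar\Phi\rangle+\omega+o(1)\le\tfrac12s_{K-1}+\tfrac12\psi_v(1-1/K)+\omega+o(1).$$
Hence $v(1-1/K)\le\psi_v(1-1/K)+2\omega+o(1)$. Substituting (12),
$$\chi(v)-1\le2m\,(4K\omega+C/K)+o(1).$$
Take $K$ large and then $\omega$ small. With positive probability, both $|F(v)-v|$ and $\chi(v)-1$ are then below $\alpha_0$. This contradicts $\alpha\ge\alpha_0$. ∎

## VI. Standard FP in the Random Game

### A. Optimality of FP

Let $A=0$ and $\tau>0$. Then $\Phi(h)=\sigma(h/\tau)$, and $F$, $\chi$ and $\alpha$ do not depend on $n$.

Consider discrete-time FP with a uniform prior of weight $k_0$. The empirical frequency $q(0)$ is uniform, and
$$p(k)=\sigma(Mq(k)/\tau),\qquad q(k+1)=q(k)+\gamma_k\big(\mathbf e(k)-q(k)\big),\qquad\gamma_k=\frac1{k_0+k+1}.$$
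Here $\mathbf e_i(k)$ is the simplex vertex of the action drawn from $p_i(k)$.

**Theorem 6.1:** *Let $A=0$ and $\tau>0$.*

1) *If (11) holds, there is $k_0=k_0(m,\tau)$ such that FP satisfies, for every $\varepsilon>0$ and every sufficiently large fixed $k$,*
$$\lim_{n\to\infty}\mathsf P\big(\mathrm{Gap}(p(k))\le\varepsilon\big)=1 .$$

2) *If (11) fails, there are $\varepsilon,c>0$ such that, for large $n$, every uncoupled rule has probability at most $e^{-cn}$ of reaching $\mathrm{Gap}\le\varepsilon$ within $cn$ rounds.*

The proof uses a monotonicity property of the soft-max function. Let $h,h'\in\mathbb R^m$ be centered and jointly Gaussian, with covariances $aI$ and $vI$ and cross-covariance $rI$. For fixed $v$, define the continuous function
$$\Psi(a,r)=E\,\sigma(h/\tau)^T\sigma(h'/\tau),\qquad r^2\le av .$$

**Lemma 6.1:** *For $r\ge0$, $\Psi$ is nondecreasing in $r$ and nonincreasing in $a$. Moreover $0\le F'(a)<\chi(a)$ for $a>0$.*

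*Proof:* The derivative $\partial_r\Psi$ is $\tau^{-2}$ times the expected trace of a product of two Jacobians of $\sigma$. Both are positive semidefinite, so $\partial_r\Psi\ge0$.

The Laplacian of the $j$th coordinate of $\sigma$ is $\Lambda_j=2\sigma_j(|\sigma|^2-\sigma_j)$. Hence, for $w\in\mathbb R^m$,
$$\Lambda^Tw=-\sum_{j,l}\sigma_j\sigma_l(\sigma_j-\sigma_l)(w_j-w_l).\tag{17}$$
We have $\partial_a\Psi=\frac1{2\tau^2}E\,\Lambda(h/\tau)^Tw(h)$, where $w(h)=E[\sigma(h'/\tau)\mid h]$. Given $h$, the vector $h'$ is $(r/a)h$ plus exchangeable noise. Since $\sigma_j$ increases in its own argument and decreases in the others, $h_j\ge h_l$ implies $w_j(h)\ge w_l(h)$. So (17) is nonpositive.

Similarly, $F'=\chi+\tau^{-2}E\,\Lambda^T\sigma<\chi$ by (17). Finally, for $u\ge0$ the derivative of $|\sigma(uh)|^2$ in $u$ is $\sum_{j,l}\sigma_j\sigma_l(\sigma_j-\sigma_l)(h_j-h_l)\ge0$. Thus $F'\ge0$. ∎

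*Proof of Theorem 6.1:* Part 2) follows from Theorem 5.1. For part 1), let $v$ satisfy (11).

We may run FP with $G$ in place of $M$. Indeed, couple each player's actions optimally in the two processes. By (2) and induction, $p(k)$ and $q(k)$ change by $o(1)$ for each fixed $k$.

Given $G$ and the past, the blocks of $\mathbf e(k)-p(k)$ are independent, centered and bounded, with second moments at most one. So this vector has squared norm at most $1+o(1)$. Its inner product with any vector of bounded norm determined by $G$ and the past is $o(1)$.

*The norm of $q(k)$.* Write $q(k)=\bar q(k)+\nu(k)$, where
$$\nu(k)=\frac1{k_0+k}\sum_{j<k}\big(\mathbf e(j)-p(j)\big).$$
Then $\bar q(k+1)=(1-\gamma_k)\bar q(k)+\gamma_kp(k)$. Also $\|\nu(k)\|\le\beta_k+o(1)$, where $\beta_k=\sqrt k/(k_0+k)\le1/(2\sqrt{k_0})$.

By Lemma 6.1, $F'(v)<1$. So there are $\mu\in(0,1)$ and $u_0>0$ with
$$\sqrt{F\big((\sqrt v+u)^2\big)}\le\sqrt v+\mu u\qquad(0\le u\le u_0).$$
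Define $a_0=0$ and $a_{k+1}=(1-\gamma_k)a_k+\gamma_k\mu(a_k+\beta_k)$. Then $a_k+\beta_k\le1/(2\sqrt{k_0}(1-\mu))$, and we fix $k_0$ so that this is at most $u_0$. Since $\sum_k\gamma_k=\infty$ and $\beta_k\to0$, we have $a_k\to0$.

Now $\|\bar q(0)\|^2=1/m\le v$, and Lemma 2.1 gives $\|p(k)\|^2=F(\|q(k)\|^2)+o(1)$. As $F$ is nondecreasing, induction gives $\|\bar q(k)\|\le\sqrt v+a_k+o(1)$. Therefore
$$\|q(k)\|^2\le v_k+o(1),\qquad v_k:=(\sqrt v+a_k+\beta_k)^2\to v .\tag{18}$$

*A reference point.* Run (14) without rounding. By (15), for any $\eta>0$ a bounded number of steps produces a nonnegative vector $y$ with $\|y\|^2=v$ and $\|y-\Phi(Gy)\|\le\eta+o(1)$. Lemma 2.1 applies to these steps followed by those of FP. Below, "err" denotes an error that tends to zero in probability, for fixed $k$, as $n\to\infty$ and then $\eta\to0$.

Define $r_0=0$ and $r_{k+1}=(1-\gamma_k)r_k+\gamma_k\Psi(v_k,r_k)$. By Lemma 6.1, $0\le r_k\le v$. We claim that $\langle q(k),y\rangle\ge r_k-\mathrm{err}$. This holds at $k=0$. If it holds at $k$, then Lemma 2.1, Lemma 6.1 and (18) give
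$$\langle p(k),y\rangle=\Psi\big(\|q(k)\|^2,\langle q(k),y\rangle\big)+\mathrm{err}\ge\Psi(v_k,r_k)-\mathrm{err}.$$
The recursion for $q(k)$ then gives the claim at $k+1$.

By (13), $\Psi(v,r)-r\ge(v-r)^2/(mv)$ on $[0,v]$. Also $\Psi(v_k,\cdot)\to\Psi(v,\cdot)$ uniformly on $[0,v]$. Since $\gamma_k\to0$ and $\sum_k\gamma_k=\infty$, it follows that $r_k\to v$.

*Conclusion.* We have $\|q(k)-y\|^2\le v_k+v-2r_k+\mathrm{err}$. The map $\Phi$ is $\frac1{2\tau}$-Lipschitz, and $R(p(k),Gq(k))=0$. So (1) and (2) give
$$\mathrm{Gap}(p(k))\le2\Gamma\|p(k)-q(k)\|+o(1)\le2\Gamma\Big(1+\frac\Gamma{2\tau}\Big)\sqrt{v_k+v-2r_k}+\mathrm{err}.$$
The left side does not depend on $\eta$, and $v_k+v-2r_k\to0$. ∎

### B. Example: Two Actions

Let $m=2$, let $\xi$ be a standard Gaussian variable, and put $u=\sqrt{v/2}/\tau$. The equation $F(v)=v$ becomes
$$4\tau^2=\frac{1+E\tanh^2(u\xi)}{u^2}.$$
The right side decreases strictly from $\infty$ to $0$, so each $\tau$ determines a unique $u$. At this solution,
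$$\chi=\frac{E\,\mathrm{sech}^4(u\xi)}{4\tau^2}=\Big(uE\,\mathrm{sech}^4(u\xi)\Big)\cdot\frac{u}{1+E\tanh^2(u\xi)} .$$
The first factor increases in $u$, as the substitution $w=u\xi$ shows. The second increases because $w\,\mathrm{sech}^2w\le\tanh w$ for $w\ge0$. Thus $\chi$ increases from $0$ to $\infty$ as $\tau$ decreases, and it crosses one at a single value $\tau_c$. Numerically, $\tau_c\approx0.20$.

For $\tau\ge\tau_c$, standard FP reaches any fixed accuracy in a number of rounds that does not depend on $n$. For $\tau<\tau_c$, the best uncoupled rule needs $\Theta(n)$ rounds to reach a sufficiently small fixed accuracy.

## VII. Concluding Remarks

We have described what dynamic compensation can achieve in large games with independent private pairwise payoffs. Nothing substantial is gained between bounded time and a constant fraction of the time needed to disclose the utilities. For well-posed pairwise nominal games, the deciding quantity is a static gain. Cycling of FP in the nominal game, as in the Jordan example, is not in itself an obstacle. A mean-square static gain above one at every self-consistent variance is an obstacle for every compensator.

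Three questions remain. The first is whether the results hold for non-Gaussian perturbations; our proofs use rotation invariance. The second is whether a linear compensator that does not use the nominal game can reach the threshold (11) when $A\ne0$. The third is to find an explicit criterion for nominal games with multiple equilibria, where Theorem 4.1 applies but Theorem 5.1 does not.
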